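\documentclass[3p]{elsarticle}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{remark}[theorem]{Remark}
\newproof{proof}{Proof}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\Da}{\mathcal{D}}
\newcommand{\Ya}{\mathcal{Y}}
\newcommand{\Plan}{\mathcal{P}}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\sig}{\mathit{sig}}
\newcommand{\Supp}{\mathit{Supp}}
\newcommand{\Pl}{\mathit{Pl}}
\newcommand{\Cov}{\mathit{Cov}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\PD}{\mathrm{PD}}

\begin{document}

\begin{frontmatter}
\title{Almost-Sure Disclosure of $\omega$-Regular Secrets\\
under Known Finite-Memory Schedulers}
\author{Claude}
\date{Autonomous unpublished manuscript}

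\begin{abstract}
The disclosure of a secret in a Markov decision process is the
probability that an attacker, who observes a run partially, becomes
certain that this run is secret. Earlier algorithms for
$\omega$-regular secrets assume that the attacker knows nothing of the
scheduler, while those for an attacker who knows the scheduler concern
reachability secrets. We treat both attackers, and intermediate ones,
in a single model. For finite-memory schedulers and secrets given by
deterministic parity automata, almost-sure disclosure and almost-sure
opacity are shown to be EXPTIME-complete under complete observation.
They are 2EXPTIME-complete under partial observation, provided that
the scheduler sees what the attacker sees. For deterministic B\"uchi
secrets and systems without invisible cycles, the results on
almost-sure disclosure extend to all schedulers. For parity secrets and
an attacker who knows the scheduler, both problems become undecidable
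if either finite memory or the hypothesis on observations is dropped.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A system leaks information when its visible behavior allows an outsider
to infer a fact that should remain hidden. \emph{Opacity}~\cite{BKMR}
excludes such leaks, by requiring that each secret run look like some
non secret run. In a probabilistic system, the measure of the runs for
which this fails is called the \emph{disclosure}~\cite{BMS}.

B\'erard, Chatterjee and Sznajder~\cite{BCS} studied disclosure for
Markov decision processes (MDPs) and $\omega$-regular secrets, with a
scheduler working for the attacker. They compute the maximal disclosure
of an MDP. For partially observable MDPs (POMDPs), they decide whether
a finite-memory scheduler can make the disclosure positive, or equal
to~$1$. In their definition, however, a run may be hidden by a non
secret run that the scheduler never produces. Their attacker thus knows
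nothing about its own accomplice, and a system declared opaque may
reveal its secret once the two agree on a code.

Letting the attacker know the scheduler changes the nature of the
problem, since the event to be measured now depends on the scheduler.
B\'erard, Kouchnarenko, Mullins and Sassolas~\cite{BKMS} adopted this
definition for interval Markov chains and $\omega$-regular secrets.
They solved the case where no transition can be blocked, in which the
dependence disappears, and left the general case open. The closest
work is that of B\'erard, Haddad and Lefaucheux~\cite{BHL}, on MDPs
where the secret consists in visiting a set of states. They prove that
the threshold and limit problems for maximal disclosure are undecidable,
and that almost-sure disclosure is EXPTIME-complete. To our knowledge,
the qualitative problems remained open for general $\omega$-regular
secrets, even for MDPs.

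We solve these problems for finite-memory schedulers, in a model that
contains both attackers. For secrets given by deterministic parity
automata, they are EXPTIME-complete for MDPs. They are
2EXPTIME-complete for \emph{hierarchical} POMDPs, where the scheduler
sees at least what the attacker sees (Theorem~\ref{th:main}). Hence the
qualitative decidability results of~\cite{BCS} for these systems and
schedulers do not need an ignorant attacker. For deterministic B\"uchi
secrets and hierarchical systems without invisible cycles, almost-sure
disclosure is decidable over all schedulers (Theorem~\ref{th:buchi}).
In general, neither hierarchy nor finite memory can be dropped
(Theorem~\ref{th:undec}), although the ignorant attacker of~\cite{BCS}
does not require hierarchy.

For reachability secrets, a scheduler only needs the current state and
the attacker's observation~\cite{BHL}. This is false for parity secrets
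(Remark~\ref{rem:private}). Our main step bounds the part of the
scheduler's memory that the attacker cannot compute
(Proposition~\ref{prop:narrow}). It combines a sure and an almost-sure
objective, as in~\cite{BRR,CP}, but here both involve a language that
depends on the scheduler and has unbounded complexity. We borrow
several tools: Rabin measures~\cite{KK} and the addition of descending
moves (see~\cite{CO}), beliefs annotated with recurrence
information~\cite{CCT}, obligation sets~\cite{CD}, and the use of a
clock with one extra bit~\cite{KMST}.

Section~\ref{sec:prel} fixes notation and Section~\ref{sec:op} defines
attackers and disclosure. The results are proved in
Section~\ref{sec:res}, and Section~\ref{sec:conc} lists remaining
questions.

\section{Preliminaries}\label{sec:prel}

We write $\Gamma^\infty=\Gamma^*\cup\Gamma^\omega$. A BSCC of a finite
graph is a strongly connected component that no arc leaves. A finite
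Markov chain almost surely enters a BSCC and takes all its transitions
infinitely often.

\subsection{Automata}

A bounded sequence of natural numbers, called priorities, is
\emph{even} if the least value occurring infinitely often is even, and
\emph{odd} otherwise. A parity automaton has priorities on its
transitions and accepts along even sequences. DPA, DBA and DCA stand
for complete deterministic parity, B\"uchi and co-B\"uchi automata.
From a nondeterministic parity automaton with $n$ states and $d$
priorities, one can build a DPA for its language, or for the complement,
with $2^{\mathrm{poly}(n,d)}$ states and $\mathrm{poly}(n,d)$
priorities, in time polynomial in these bounds and in the size of the
alphabet~\cite{Pit}.

A \emph{Rabin condition} on a graph is a finite set of pairs $(I,J)$ of
sets of arcs. A sequence of arcs satisfies it if, for some pair, it
meets $I$ infinitely often and $J$ finitely often. Parity conditions and
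their complements are Rabin conditions, and Rabin conditions are closed
under disjunction. The next lemma is a form of the Rabin measures
of~\cite{KK}.

\begin{lemma}\label{lem:order}
Assume that all infinite paths of a finite graph satisfy a Rabin
condition. There is a linear order on the nodes such that the condition
holds for every sequence of arcs $a_0a_1\cdots$ with
$\mathrm{source}(a_{i+1})\le\mathrm{target}(a_i)$ for all $i$.
\end{lemma}

\begin{proof}
We use induction on the number of arcs. Order the strongly connected
components so that no arc goes upwards. If a component $K$ has an arc,
a path taking all arcs of $K$ infinitely often provides a pair $(I,J)$
such that $K$ meets $I$ and avoids $J$. Order the nodes of $K$ by the
induction hypothesis, applied to $K$ without the arcs of $I$. A sequence
as in the statement eventually stays in one component. It then satisfies
the pair of this component, or eventually avoids $I$, in which case the
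induction hypothesis applies.\qed
\end{proof}

\subsection{Probabilistic systems}

\begin{definition}[POMDP]
A POMDP is a tuple $\A=(Q,E,\Act,\Delta,q_0,\sig)$, where $(Q,E)$ is a
finite directed multigraph of states and edges, $q_0$ is the initial
state, $\Act$ is a finite set of actions, $\Delta(q,\alpha)$ is a
distribution on the edges leaving $q$, and $\sig:E\to Z$ gives the
\emph{signal} received by the scheduler. It is an MDP if $\sig$ is
injective.
\end{definition}

The support of $\Delta(q,\alpha)$ is denoted by $\Supp(q,\alpha)$, and
each edge belongs to some support. A \emph{run} is an infinite path from
$q_0$, and a \emph{history} is a word over $\Act\times Z$. The
\emph{belief} after a finite history is the set of states that can be
reached with positive probability with these actions and signals.

\begin{definition}[Scheduler]
A scheduler $\sigma$ has a countable memory $M$ with an initial element.
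In memory state $m$, it draws an action $\alpha$ from a distribution
depending on $m$. After receiving a signal $z$, it draws its next memory
state from a finitely supported distribution depending on
$(m,\alpha,z)$. It is \emph{finite-memory} if $M$ is finite, and
\emph{deterministic} if all these distributions are Dirac.
\end{definition}

A history is \emph{$\sigma$-consistent} if, for some sequence of memory
states starting from the initial one, all its actions and all memory
updates have positive probability. No condition is put on its signals.
The probability measure induced by $\sigma$ is denoted by
$\Prob_\sigma$.

\section{Attackers and disclosure}\label{sec:op}

The secret is a set $\varphi$ of runs, given by a DPA over $E$. The
attacker sees a run through the morphism $\obs$, with values in
$\Gamma^\infty$, generated by a map
$\pi:E\to\Gamma\cup\{\varepsilon\}$. An edge $e$ is \emph{silent} if
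$\pi(e)=\varepsilon$, and \emph{visible} otherwise. The system is
\emph{hierarchical} if $\pi(e)$ depends only on $\sig(e)$. In this case
signals and histories also have observations. Every MDP is hierarchical.

The systems of~\cite{BCS} fit this format. Their transitions are the
edges, and the signal is the edge itself or the class of its target. A
disabled action is treated as an enabled one, and an edge that shows two
letters is split in two.

\begin{definition}[Attacker model]
An attacker model gives, for all $q$ and $\alpha$, a set
$\Pl(q,\alpha)\supseteq\Supp(q,\alpha)$ of edges leaving $q$. A path
$e_0e_1\cdots$ through states $q_0,q_1,\ldots$ \emph{matches} a history
$(\alpha_0,z_0)(\alpha_1,z_1)\cdots$ of the same length if
$e_i\in\Pl(q_i,\alpha_i)$ and $\sig(e_i)=z_i$ for all $i$. It is
\emph{$\sigma$-plausible} if it matches a $\sigma$-consistent history.
\end{definition}

Thus $\Pl(q,\alpha)$ contains the edges that the attacker cannot rule
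out when $\alpha$ is scheduled in $q$. For the \emph{ignorant} attacker
of~\cite{BCS}, it contains all edges leaving $q$, and every run is
plausible. For the \emph{informed} attacker of~\cite{BKMS,BHL},
$\Pl=\Supp$. Other models describe, for instance, an attacker who knows
the scheduler in some states only.

\begin{definition}[Disclosure]
Let $\Cov(\sigma)$ be the set of observations of the $\sigma$-plausible
runs that are not in $\varphi$. The disclosure under $\sigma$ is
\[
\PD_\sigma=\Prob_\sigma\{\rho\mid\obs(\rho)\notin\Cov(\sigma)\}.
\]
\end{definition}

The set $\Cov(\sigma)$ is analytic, so this event is measurable for the
completed measure. Almost all runs are plausible, hence almost all runs
in this event are secret. For the ignorant attacker, $\PD_\sigma$ is the
quantity defined in~\cite{BCS}.

Given $\A$, $\varphi$, $\pi$ and $\Pl$, we consider two questions, over
all schedulers or over finite-memory ones:
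\begin{enumerate}
\item Almost-sure disclosure: is $\PD_\sigma=1$ for some $\sigma$?
\item Almost-sure opacity: is $\PD_\sigma=0$ for all $\sigma$?
\end{enumerate}

\section{Results}\label{sec:res}

\begin{theorem}\label{th:main}
For finite-memory schedulers, a secret given as a DPA, and an arbitrary
morphism and attacker model given in the input, the almost-sure
disclosure and almost-sure opacity problems are
\begin{enumerate}
\item EXPTIME-complete for MDPs;
\item 2EXPTIME-complete for hierarchical POMDPs.
\end{enumerate}
\end{theorem}

The upper bounds are proved in
Sections~\ref{sec:plans}--\ref{sec:algo} and the lower bounds in
Section~\ref{sec:lower}.

\subsection{POMDPs with a Fixed Objective}\label{sec:plans}

We first recast ideas from~\cite{CCT,CD} in the form needed later. Fix a
POMDP $\A$ and a DPA $\Ya$ over $\Act\times Z$. A scheduler \emph{wins}
if the history is almost surely accepted by $\Ya$.

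Consider a finite set of \emph{nodes}. Each node $h$ carries a state
$y(h)$ of $\Ya$, a set $B(h)\subseteq Q$, a partial map $\ell_h$ from
$B(h)$ to the even priorities of $\Ya$, called its \emph{promise}, and a
non empty set of \emph{moves} $(\alpha,(h_z)_{z\in Z})$. Such a move
provides \emph{arcs} $h\xrightarrow{\alpha,z}h_z$. We require that $\Ya$
go from $y(h)$ to $y(h_z)$ on $(\alpha,z)$, and give the arc the priority
of this transition. One node is initial. It carries the initial state of
$\Ya$ and a set containing $q_0$.

A \emph{vertex} is a pair $(q,h)$ with $q\in B(h)$. An arc
$h\xrightarrow{\alpha,z}h'$ and an edge of $\Supp(q,\alpha)$ with signal
$z$ and target $q'$ provide a \emph{step} from the vertex $(q,h)$ to
$(q',h')$, with the label and priority of the arc.

\begin{definition}[Plan]
This structure is a \emph{plan} if the following hold.
\begin{itemize}
\item[(P1)] Every step ends in a vertex.
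\item[(P2)] If $\ell_h(q)$ is defined, then every step from $(q,h)$ to
$(q',h')$ has priority at least $\ell_h(q)$ and satisfies
$\ell_{h'}(q')=\ell_h(q)$. The step is a \emph{hit} if its priority
equals $\ell_h(q)$.
\item[(P3)] From every vertex, some sequence of steps ends with a hit.
\end{itemize}
It is \emph{deterministic} if each node has a single move, and it is then
viewed as a scheduler.
\end{definition}

\begin{lemma}\label{lem:plan}
(a) Every deterministic plan wins.
(b) If a finite-memory scheduler $\sigma$ wins, there is a plan in which
all nodes are reachable, the paths from the initial node are labelled by
$\sigma$-consistent histories, $B$ is the belief, and $\ell_h(q)$ is
defined on all BSCCs of the graph of steps.
\end{lemma}

\begin{proof}
(a) Each BSCC of the graph of steps contains a hit. By (P2), the promise
is defined and constant on it, and equals its least priority, which is
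therefore even.

(b) The nodes are the reachable triples of a memory state, a state of
$\Ya$ and a belief. The moves are all choices of an action and of memory
updates that have positive probability. The vertices and steps are then
the reachable states and transitions of the induced Markov chain. Since
$\sigma$ wins, the least priority of each BSCC is even. We take it as the
promise on this BSCC, and leave promises undefined elsewhere.\qed
\end{proof}

Suppose now that each node also carries a set $O(h)\subseteq B(h)$ of
\emph{obligations}. A \emph{reset} is an arc leaving a node without
obligations. We consider three conditions.
\begin{itemize}
\item[(O1)] The target $h'$ of a reset satisfies $O(h')=B(h')$.
\item[(O2)] If $q\in O(h)$, some step from $(q,h)$ is a hit or ends in a
vertex $(q',h')$ with $q'\in O(h')$.
\item[(O3)] Every infinite path of arcs contains infinitely many resets.
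\end{itemize}
An \emph{unfolding} of a plan is a plan with a map to the first one that
preserves the initial node, $y$, $B$ and $\ell$, and sends moves to moves.

\begin{lemma}\label{lem:oblig}
(a) Conditions (P1), (P2) and (O1)--(O3) imply (P3).
(b) Every plan has a deterministic unfolding that satisfies (O1)--(O3).
\end{lemma}

\begin{proof}
(a) From a vertex, follow arbitrary steps until a reset has been taken.
The current state is now an obligation. Then follow the steps given by
(O2). If no hit occurred, we would get an infinite path without reset.

(b) A new node is a node $h$ with a list of distinct states of $B(h)$,
which are its obligations. The initial list is empty. If the list is
empty, play any move of $h$ and give each successor a complete list.
Otherwise, let $q$ be the head of the list. Select the first step of a
shortest sequence from $(q,h)$ ending with a hit, and play a move that
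provides this step. For each other state of the list, select any step
provided by this move. After signal $z$, the new list consists of the
final states of the selected steps that have signal $z$ and are not
hits, in the same order, keeping first occurrences only.

Conditions (O1) and (O2) hold by construction. Along an arc that is not
a reset, either the list gets shorter, or it keeps its length and its
head gets closer to a hit. This gives (O3), and (P3) follows
from~(a).\qed
\end{proof}

\begin{lemma}\label{lem:solve}
If a finite-memory scheduler wins, then a deterministic finite-memory
scheduler wins. If $\Ya$ has $d$ priorities, the existence of such a
scheduler can be decided in time polynomial in the sizes of $\A$ and
$\Ya$ and in $(d+2)^{|Q||Z|}$, using only the supports of $\Delta$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:plan} and~\ref{lem:oblig}, both kinds of winning
schedulers exist exactly when a plan exists. Merging the nodes with the
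same triple $(y,B,\ell)$, and keeping all their moves, turns a plan into
a plan. So start with all triples, and with all moves that respect $\Ya$,
(P1) and (P2). There are at most $(d+2)^{|Q|}$ triples for each $y$, and
at most $|\Act|(d+2)^{|Q||Z|}$ moves for each triple. Repeatedly delete
the nodes that have no move or have a vertex violating (P3), together
with the moves leading to them. The nodes and moves of a plan made of
triples are never deleted. Conversely, what remains is a plan if it
contains a node that can serve as the initial one.\qed
\end{proof}

\subsection{Schedulers with Bounded Private Memory}\label{sec:narrow}

In Sections~\ref{sec:narrow}--\ref{sec:buchi}, the system is
hierarchical. We replace it by its product with the DPA for $\varphi$,
with inherited signals, observations and attacker model. Edges now have
priorities, and the secret runs are the even ones. If we started from an
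MDP, the following property holds:
\begin{itemize}
\item[(U)] The edges of each set $\Pl(q,\alpha)$ have distinct signals.
\end{itemize}

Let $\Sa$ be a DPA, with priorities in $\{0,\ldots,d\}$, that accepts a
history if and only if all runs matching it are secret, and whose state
$s$ determines the belief $B(s)$. Let $k=\max_s|B(s)|$. Determinization
and the subset construction give such an automaton with exponentially
many states, with $d$ polynomial and $k\le|Q|$. Under (U), a history is
matched by at most one path from $q_0$. It is then enough to store the
last state of this path and whether all its edges were in the supports
of the actions played, and to add an accepting sink. This gives at most
$2|Q|+1$ states and $k=1$. Hence
\[
N=|\Sa|\cdot(k+1)^k\cdot2^{k+1}\cdot(d+1)
\]
is at most exponential in the input, and polynomial under (U).

A scheduler is \emph{narrow} if it is deterministic with memory
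$X\times\{1,\ldots,N\}$, where the first component is the state of a
deterministic finite automaton reading the attacker's observation. There
is no bound on $|X|$.

\begin{proposition}\label{prop:narrow}
In a hierarchical POMDP, if some finite-memory scheduler has
disclosure~$1$, then so has some narrow scheduler.
\end{proposition}

\begin{proof}
Let $\sigma$ be finite-memory with $\PD_\sigma=1$, and let
$G=\Gamma^\infty\setminus\Cov(\sigma)$. The set $\Cov(\sigma)$ is a
morphic image of an $\omega$-regular language. So there is a DPA $\Da$
for $G\cap\Gamma^\omega$, with priorities at most some even number $2r$,
that also recognizes $G\cap\Gamma^*$ by final states. We let $\Da$ read
histories. On a visible signal it reads the corresponding letter. On a
silent one it stays in place, with priority $2r+2$ if its state is final
and $2r+1$ otherwise. It then accepts the histories with observation in
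$G$.

Let $\Ya=\Sa\times\Da$. Each transition has an $f$-priority from $\Sa$
and a $g$-priority from $\Da$. Winning and plans refer to the
$g$-priorities. The scheduler $\sigma$ wins, and by definition of $G$
its consistent histories satisfy the Rabin condition
\begin{itemize}
\item[(R)] the $f$-sequence is even or the $g$-sequence is odd.
\end{itemize}
Conversely, a scheduler $\sigma'$ with these two properties has
disclosure~$1$: its observation is almost surely in $G$, and (R) gives
$G\cap\Cov(\sigma')=\emptyset$.

Let $\Plan_0$ be the plan of Lemma~\ref{lem:plan}(b), with promises
denoted by $\lambda_h$. Note that $y(h)$ determines $B(h)$. All infinite
paths of $\Plan_0$ satisfy (R), and we order its nodes by
Lemma~\ref{lem:order}. Since $r$ is unbounded, nodes with the same state
$y$ may carry many different promises. We first reduce their number, and
then merge nodes.

\medskip\noindent\emph{Step 1: selecting promises.}
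A \emph{stack} of height $j$ is a sequence $C=(C_1,\ldots,C_j)$ of
disjoint non empty sets of states, whose union is written $\bigcup C$.
The sequence $C\cdot(\alpha,z)$ is obtained by replacing each $C_i$ by
the targets of the edges with signal $z$ in the sets $\Supp(q,\alpha)$,
$q\in C_i$, and deleting the empty sets. We define sets
$K_0,K_1,\ldots$, where $K_j$ consists of pairs $(h,C)$ with $C$ a stack
of height $j$ of subsets of $B(h)$, in such a way that:
\begin{itemize}
\item[(i)] if $(h,C)\in K_j$ and $h\xrightarrow{\alpha,z}h'$ is an arc,
then $(h',C\cdot(\alpha,z))\in K_0\cup\cdots\cup K_j$.
\end{itemize}
The set $K_0$ contains all nodes, with the empty stack. Given $K_j$,
consider the graph $H_j$ on the triples $(q,h,C)$ with $(h,C)\in K_j$ and
$q\in B(h)$, together with a sink $\mathit{out}$. The successors of
$(q,h,C)$ are:
\begin{itemize}
\item for each step of $\Plan_0$ from $(q,h)$ to $(q',h')$ with label
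$(\alpha,z)$, the triple $(q',h',C\cdot(\alpha,z))$ if this stack has
height $j$, and $\mathit{out}$ otherwise;
\item each $(q,h',C)$ with $(h',C)\in K_j$, $y(h')=y(h)$ and $h'\le h$
(passing from $(h,C)$ to $(h',C)$ is called a \emph{descent});
\item $\mathit{out}$, if $q\in\bigcup C$.
\end{itemize}
A \emph{trap} is a BSCC of $H_j$ other than $\{\mathit{out}\}$. Following
steps of $\Plan_0$ into one of its BSCCs shows that each trap $\beta$
contains a triple $(q,h,C)$ with $\lambda_h(q)$ defined. We choose one,
call it the \emph{seed} of $\beta$, and let $p(\beta)=\lambda_h(q)$. The
set $K_{j+1}$ consists of the pairs $(h,(C,C'))$ such that
$(h,C)\in K_j$, $C'\neq\emptyset$, and for each $q\in C'$ the triple
$(q,h,C)$ lies in a trap $\beta$ with $\lambda_h(q)=p(\beta)$. Such a set
$C'$ is disjoint from $\bigcup C$. Passing from $(h,C)$ to $(h,(C,C'))$
is called a \emph{push}.

We check (i) for $(h,(C,C'))$. If $C'$ has no successor under
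$(\alpha,z)$, it follows from (i) for $(h,C)$. Otherwise, let $q'$ be any
successor of a state $q\in C'$. The corresponding arc of $H_j$ stays in
the trap $\beta$ of $(q,h,C)$. So $C\cdot(\alpha,z)$ has height $j$, the
triple $(q',h',C\cdot(\alpha,z))$ is in $\beta$, and
$\lambda_{h'}(q')=\lambda_h(q)=p(\beta)$ by (P2). The new pair is thus in
$K_{j+1}$.

As heights are at most $k$, the set $K=\bigcup_jK_j$ is finite. The
purpose of the construction is the following property:
\begin{itemize}
\item[(ii)] if $(h,C),(h',C)\in K$ and $y(h)=y(h')$, then $\lambda_h$ and
$\lambda_{h'}$ agree on $\bigcup C$.
\end{itemize}
Indeed, let $q\in C_i$ and $C^-=(C_1,\ldots,C_{i-1})$. Both $(q,h,C^-)$
and $(q,h',C^-)$ lie in traps of $H_{i-1}$. Since the order is linear, a
descent leads from one to the other. They are therefore in the same trap
$\beta$, and $\lambda_h(q)=p(\beta)=\lambda_{h'}(q)$.

\medskip\noindent\emph{Step 2: a plan with few promises.}
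The nodes of $\Plan_1$ are the pairs $(h,C)\in K$. They inherit $y$ and
$B$ from $h$, and their promise is $\lambda_h$ restricted to $\bigcup C$.
The initial node is that of $\Plan_0$ with the empty stack. Whenever a
possibly empty sequence of descents and pushes leads from $(h,C)$ to
$(h',C')$, and $(\alpha,(h_z)_z)$ is a move of $h'$, we give $(h,C)$ the
move with action $\alpha$ and successors $(h_z,C'\cdot(\alpha,z))$.

Condition (P1) is clear. Condition (P2) holds because pushes, and by (ii)
descents, preserve the promises already made. For (P3), we show by
induction on the height $j$ that steps, descents and pushes lead from any
triple to a triple $(q,h,C)$ with $q\in\bigcup C$. In $H_j$, one can reach
a trap or $\mathit{out}$. In the first case, go to the seed $(q,h,C)$ of
the trap and push $\{q\}$. In the second case, one reaches either a triple
of the required form or a lower stack, to which the induction hypothesis
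applies. Once $q\in\bigcup C$, follow a sequence of steps of $\Plan_0$
ending with a hit. This last step is also a hit of $\Plan_1$. Grouping
descents and pushes with the next step gives a sequence of steps of
$\Plan_1$, which proves (P3).

By (ii), the promise of a node of $\Plan_1$ is determined by $y$ and $C$.
By Lemma~\ref{lem:order}, all infinite paths of $\Plan_1$ satisfy (R).

\medskip\noindent\emph{Step 3: merging nodes.}
Take a deterministic unfolding of $\Plan_1$ satisfying (O1)--(O3). Since
it is finite, there is an $L$ such that any $L$ consecutive arcs include
a reset. We add three components to its nodes.
\begin{itemize}
\item A counter $t$ holds the number of visible signals modulo $L$. A
\emph{tick} is a visible arc after which $t=0$.
\item A bit $b$, initially $0$, is set to $0$ by each tick and to $1$ by
each reset that is not a tick.
\item A number $\mu$ holds the least $f$-priority seen after the last
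reset, or since the start, and $d$ if there is none. The \emph{value} of a
reset is the minimum of its own $f$-priority and of $\mu$ at its source.
\end{itemize}
Let $\Plan_2$ be the reachable part of the result. By the choice of $L$,
\begin{itemize}
\item[(iii)] every tick is a reset or leaves a node with $b=1$.
\end{itemize}
On a path with infinitely many resets, the sequence of values is even if
and only if the $f$-sequence is. So (R) and (O3) imply that every infinite
path of $\Plan_2$ satisfies one of the following:
\begin{itemize}
\item[(a)] there are infinitely many resets, and the sequence of their
values is even;
\item[(b)] the least $g$-priority occurring infinitely often is odd and
smaller than $2r$;
\item[(c)] there are infinitely many resets, and eventually all
$g$-priorities equal $2r+1$.
\end{itemize}
This disjunction is a Rabin condition. We order the nodes of $\Plan_2$ by
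applying Lemma~\ref{lem:order} to it.

The \emph{type} of a node is the tuple $(y,t,C,O,b,\mu)$. It determines
$B$ and the promise. Together with the label of an outgoing arc, it
determines the priorities of this arc, whether it is a tick or a reset,
and its value. Let $\Plan_3$ have as nodes the types that occur, with the
type of the initial node as initial node. The move of a type is that of
the \emph{least} node of this type, with each successor replaced by its
type.

Conditions (P1), (P2), (O1), (O2), (iii) and the update rules for
$y,t,b,\mu$ concern one move at a time and depend only on types. They
therefore hold in $\Plan_3$. A path of $\Plan_3$ gives a sequence of arcs
of $\Plan_2$ as in Lemma~\ref{lem:order}, so every infinite path satisfies
(a), (b) or (c). Each of the three implies (R). Each also implies that
there are infinitely many resets. This is explicit in (a) and (c). In case
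(b), there are infinitely many visible arcs, hence infinitely many ticks,
and by (iii) each tick is followed by a reset no later than the next tick.

By Lemmas~\ref{lem:oblig}(a) and~\ref{lem:plan}(a), $\Plan_3$ is a winning
deterministic plan. As it satisfies (R), it has disclosure~$1$. Finally,
the state of $\Da$ and the counter $t$ are computed from the observation
alone. The rest of the type is a tuple $(s,C,O,b,\mu)$, with $s$ a state of
$\Sa$, and takes at most $N$ values. So $\Plan_3$, completed arbitrarily
on unused memory states, is narrow.\qed
\end{proof}

\subsection{Algorithms for Finite-Memory Schedulers}\label{sec:algo}

The next proposition gives both upper bounds of Theorem~\ref{th:main}.

\begin{proposition}\label{prop:upper}
For hierarchical POMDPs and finite-memory schedulers, both problems can be
decided in doubly exponential time, and in exponential time under~(U).
\end{proposition}

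\begin{proof}
\emph{Almost-sure disclosure.} By Proposition~\ref{prop:narrow}, we may
look for a narrow scheduler. Let $T=\{1,\ldots,N\}$, with initial
element~$1$. A \emph{rule} is a pair of maps $T\to\Act$ and
$T\times Z\to T$. A narrow scheduler is a finite automaton over $\Gamma$
with a rule attached to each state. A rule $\xi$ defines a Markov chain on
$Q\times T$ and, using $\Pl$ instead of $\Supp$, a graph of plausible
edges on $Q\times T$.

We build a POMDP $\A^*$ with states $(Q\times T)\cup\{\bot\}$ and initial
state $(q_0,1)$. Its actions are the rules, and its signals are the
letters of $\Gamma\cup\{\$\}$. Action $\xi$ runs the Markov chain of $\xi$
until a visible edge has been taken, and signals its letter. If this never
happens, it leads to $\bot$ with signal $\$$. The state $\bot$ loops with
signal $\$$. The supports are computed by graph searches: in particular,
$\$$ has positive probability if and only if a silent path reaches a BSCC
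without visible edge. Narrow schedulers of $\A$ correspond to
deterministic finite-memory schedulers of $\A^*$, whose behavior after
$\$$ is irrelevant. The signals in $\A^*$ are then distributed as the
observation in $\A$, padded with $\$^\omega$ when it is finite.

Consider now a nondeterministic automaton on the same states, which
accepts along \emph{odd} sequences. It goes from $x$ to $x'$ on
$(\xi,\gamma)$ with priority $p$ if some plausible path of $\xi$ from $x$
to $x'$ consists of silent edges followed by an edge showing $\gamma$, and
has least priority $p$. It goes from $x$ to $\bot$ on $(\xi,\$)$ if some
infinite silent plausible path of $\xi$ from $x$ is odd. It loops in
$\bot$ on each $(\xi,\$)$, and all transitions into $\bot$ have
priority~$1$. For a narrow scheduler $\sigma$, a word $w$ is in
$\Cov(\sigma)$ if and only if this automaton accepts the padded word $w$
together with the rules that $\sigma$ selects along it.

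Let $\Ya^*$ be a DPA for the complement. A narrow scheduler has
disclosure~$1$ if and only if it wins in $\A^*$ for $\Ya^*$, an objective
that no longer depends on the scheduler. The numbers of states and signals
of $\A^*$ and of priorities of $\Ya^*$ are polynomial in $|\A|$ and $N$.
The numbers of rules and of states of $\Ya^*$ are
$2^{\mathrm{poly}(|\A|,N)}$. Lemma~\ref{lem:solve} thus decides the problem
in time $2^{\mathrm{poly}(|\A|,N)}$.

\medskip\noindent\emph{Almost-sure opacity.} We reduce its complement to
almost-sure disclosure, by letting the scheduler choose the outcomes of
finitely many initial transitions. The system $\A'$ has states
$Q\times\{1,2\}$, initial state $(q_0,1)$ and actions
$\Act\times(E\cup\{\mathit{stop}\})$. If $e\in\Supp(q,\alpha)$, action
$(\alpha,e)$ in $(q,1)$ takes $e$ with probability~$1$ and stays in the
first copy. The other edges of $\Pl(q,\alpha)$ are also plausible for this
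action, and lead to the second copy. In all other cases, $(\alpha,\cdot)$
has the distribution and the plausible edges of $\alpha$, leading to the
second copy. Signals, observations and priorities are inherited, except
that edges inside the first copy have priority~$1$. Hierarchy and (U) are
preserved.

Let $\sigma$ be finite-memory with $\PD_\sigma>0$ in $\A$, and define $\Da$
from $\Cov(\sigma)$ as in Proposition~\ref{prop:narrow}. In the finite
Markov chain formed by $\A$, $\sigma$ and $\Da$, some path reaches a BSCC
whose least $g$-priority is even. Let $\alpha_i$, $e_i$ ($i<n$) and $m_i$
($i\le n$) be its actions, edges and memory states. The scheduler $\sigma'$
plays $(\alpha_i,e_i)$ in memory $m_i$ as long as it receives the signals
of this path. After another signal, or after $n$ steps, it continues as
$\sigma$, with second component $\mathit{stop}$. Every $\sigma'$-plausible
run enters the second copy and projects to a $\sigma$-plausible run, so
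$\Cov(\sigma')\subseteq\Cov(\sigma)$. Under $\sigma'$, the chosen path is
followed with probability~$1$, so the observation is almost surely outside
$\Cov(\sigma)$. Hence $\PD_{\sigma'}=1$.

Conversely, let $\sigma'$ be finite-memory with $\PD_{\sigma'}=1$ in $\A'$.
By Proposition~\ref{prop:narrow}, we may take it deterministic. Let
$\sigma$ play the first components of its actions. The $\sigma$-plausible
runs are exactly the projections of the $\sigma'$-plausible ones. There is
a unique maximal $\sigma'$-plausible path $\rho$ inside the first copy, and
it is followed with probability~$1$. It is finite, since otherwise it would
be a non secret run. So every plausible run leaves the first copy, and
$\Cov(\sigma)=\Cov(\sigma')$. Under $\sigma$, the prefix $\rho$ has positive
probability, and conditionally on this prefix the observation is
distributed as under $\sigma'$. Hence $\PD_\sigma>0$.\qed
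\end{proof}

\subsection{B\"uchi Secrets and General Schedulers}\label{sec:buchi}

\begin{theorem}\label{th:buchi}
Consider a hierarchical POMDP without cycle of silent edges, a secret given
as a DBA, and any attacker model. If some scheduler has disclosure~$1$, then
so has some finite-memory scheduler. For such inputs, almost-sure disclosure
over all schedulers is 2EXPTIME-complete, and EXPTIME-complete for MDPs.
\end{theorem}

\begin{proof}
The complexity follows from the first statement and
Propositions~\ref{prop:upper} and~\ref{prop:hard}. After taking the
product, the secret runs are those that meet a set $F$ of edges infinitely
often. Assume $\PD_\sigma=1$.

For a finite history $\eta$, let $\kappa(\eta)=(B,P)$, where $B$ is the
belief and $P$ is the set of last states of the paths from $q_0$ matching
$\eta$. This pair can be updated letter by letter. A \emph{situation} for
$w\in\Gamma^*$ is a pair $(m,\kappa(\eta))$, where $\eta$ has observation
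$w$, is empty or ends with a visible signal, is matched by some path, and
can lead $\sigma$ to memory state $m$. A \emph{frame} is a set of
situations for the same word, with distinct second components. The set of
these components is its \emph{shape}. There are finitely many shapes, and we
fix one frame for each shape that occurs.

Let $\Phi$ be one of these frames, with word $w$. A finite word $u$ is
\emph{clean} for $\Phi$ if, for all $(m,(B,P))\in\Phi$, the set $F$ meets
every path with observation $u$ that starts in $P$ and is plausible for
$\sigma$ started in $m$. Extensions of clean words are clean. If no prefix
of $u\in\Gamma^\omega$ is clean, K\"onig's lemma gives an infinite such path
that avoids $F$. Its observation is all of $u$, since there is no silent
cycle, and so $wu\in\Cov(\sigma)$. For $(m,(B,P))\in\Phi$ and $q\in B$, the
pair $(q,m)$ is reached with observation $w$ with positive probability.
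From $(q,m)$, the observation thus has a clean prefix almost surely. Choose
$n\ge1$ such that, for all fixed frames and all such $(q,m)$, the first $n$
letters form a clean word with probability at least $1/2$.

The new scheduler maintains $\kappa$ and works in rounds of $n$ visible
letters. At the start of a round it holds a fixed frame $\Phi$ whose shape
contains $\kappa$, initially the frame of shape $\{(\{q_0\},\{q_0\})\}$.
During the round, it simulates $\sigma$ from the memory state that $\Phi$
pairs with $\kappa$. If the round shows $u$, the next frame is the one
whose shape consists of the second components of all situations that
$\sigma$ can reach from $\Phi$ with observation $u$. This shape occurs,
because these are situations for $wu$. Histories matched by no path are
treated arbitrarily. Rounds have bounded length, so finite memory is enough.

Whatever the past, each round is clean with probability at least $1/2$.
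Hence almost surely infinitely many rounds are clean. The frames depend only
on the observation, so every plausible run with such an observation meets
$F$ in each clean round, and is secret.\qed
\end{proof}

\subsection{Lower Bounds and Undecidability}\label{sec:lower}

Unless stated otherwise, the attacker is now informed. All reductions use
systems with two branches, a \emph{generator} and a \emph{checker}. An
initial fair coin selects the branch. Its outcome is signalled to the
scheduler, while the attacker sees a fixed letter, which we omit. The
generator emits letters of an alphabet $\Gamma_0$, and all its runs are
secret. At each step, with probability $1/2$, the checker moves to a sink
that emits a new letter forever. Otherwise it behaves as specified below. It
has an \emph{error state}, which loops and emits random letters of
$\Gamma_0$. The runs that stay there forever are not secret. We say that
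$\sigma$ \emph{covers} $w$ if a $\sigma$-plausible path reaches the error
state with observation $w$. In this case
$w\Gamma_0^\omega\subseteq\Cov(\sigma)$.

Let $\nu_\sigma$ be the probability, given that the generator is selected,
that the observation is outside $\Cov(\sigma)$. The checker almost surely
reaches the sink. If the runs that do so are declared secret, then
$\PD_\sigma=(1+\nu_\sigma)/2$. If they are not, then
$\PD_\sigma=\nu_\sigma/2$. The existence of $\sigma$ with $\nu_\sigma=1$
thus reduces to almost-sure disclosure, and the existence of $\sigma$ with
$\nu_\sigma>0$ to the complement of almost-sure opacity. When there are no
other non secret runs, the secret is recognized by a DBA with two states.

\begin{proposition}\label{prop:hard}
Both problems are EXPTIME-hard for MDPs and 2EXPTIME-hard for hierarchical
POMDPs, with finite-memory as with general schedulers. This holds without
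silent edges and for a secret given by a two-state DBA. The bound for MDPs
also holds for the ignorant attacker.
\end{proposition}

\begin{proof}
We use a verification game in the style of~\cite{PR}. Take an alternating
Turing machine in which the players move in turn, each choosing a bit that
selects one of two successor configurations. Deciding whether the
existential player can avoid the rejecting state forever is EXPTIME-hard for
space $n$ and 2EXPTIME-hard for space $2^n$, with $n$ in unary~\cite{CKS}. We
start with space $2^n$.

In the generator, the scheduler prints \emph{rows}. A row is a sequence of
cells, each made of $n$ address bits and a symbol, and it ends with the first
cell of address $1^n$. After a row, with probability $1/2$ a restart letter
is emitted and the game begins again. Otherwise a bit is emitted, chosen by
the scheduler on existential turns and by a fair coin on universal turns.
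There are four kinds of \emph{faults}:
\begin{enumerate}
\item the addresses of a row do not count upwards from $0$;
\item the first row after the start or a restart is not the initial
configuration;
\item the rejecting state appears;
\item a symbol is not the one determined by the last bit and by the three
symbols above it in the previous row.
\end{enumerate}

The checker emits random words in the same format, and signals the letters it
emits. With polynomially many states, it can guess a fault of one of the
first three kinds and move to the error state when the guess is confirmed.
Alternatively, it selects a cell at random and signals this selection. It
also draws an index $i\le n$, which is not signalled, and stores the $i$-th
address bit of the cell and the three symbols centered on it. Unless a
restart comes first, the scheduler must mark one cell of the next row, just
after its address. The checker moves to the error state if no cell is marked,
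or if the first marked cell has a different $i$-th bit or the wrong symbol. An
unsuccessful check leads to the sink. This system is hierarchical.

Suppose that the existential player wins. In the generator, the scheduler
prints the correct configurations according to a positional winning strategy.
In the checker, it remembers the selected address and marks the cell with the
same address. This needs finite memory and covers only faulty words, so
$\nu_\sigma=1$.

Otherwise, the universal player can force rejection within some number $L$ of
moves. Let $\sigma$ be any scheduler. After each restart, with probability at
least $4^{-L}$, no restart occurs and the coins follow this strategy until a
fault appears. Since fault-free rows have bounded length, the generator
almost surely commits a fault. If it commits one of the first three kinds, a
prefix of its observation is covered. If not, fix a $\sigma$-consistent
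history of the checker in which the cell above a faulty symbol is selected. If
the scheduler marks no cell or marks the faulty one, the error state is
reached. If it marks another cell, the error state is reached for some index
$i$, and the history up to the mark is the same for all indices. So
$\nu_\sigma=0$.

For space $n$, rows consist of $n$ symbols without addresses, and the checker
counts positions by itself. The scheduler has no choice in the checker, so all
edges can be signalled and the attacker model is irrelevant.\qed
\end{proof}

In particular, no algorithm is polynomial in the size of the MDP, even for the
ignorant attacker and a two-state secret. In the bound
of~\cite[Theorem~10]{BCS}, the size of the secret must therefore be understood
to include its alphabet.

\begin{theorem}\label{th:undec}
For the informed attacker:
\begin{enumerate}
\item both problems are undecidable for POMDPs that need not be hierarchical
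and secrets given as DBA, with finite-memory as with general schedulers;
\item for MDPs and general schedulers, both problems are undecidable for
secrets given as DCA, and almost-sure opacity is undecidable for secrets given
as DBA.
\end{enumerate}
\end{theorem}

\begin{proof}
1. No algorithm separates the finite sets $\Theta$ of Wang tiles that have a
doubly periodic tiling of the plane from those that have no tiling~\cite{GK}.
For $\delta\in\{(1,0),(0,1)\}$, a tile $t'$ \emph{conflicts} with $t$ in
direction $\delta$ if it cannot be placed at offset $\delta$ from $t$. In
direction $(0,0)$, it conflicts with $t$ if $t'\neq t$.

The generator repeats the following round. It draws one of the three
directions $\delta$ and, independently, a point $x=(i,j)\in\mathbb{N}^2$ with
geometric coordinates. The scheduler receives a start signal followed by
$a^ib^j\#$, whatever $\delta$ is. The attacker sees $a^{i'}b^{j'}$, where
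$(i',j')=x+\delta$; the extra letter, if any, comes with the start signal or
with $\#$. The scheduler then picks a tile $t$. The round ends with a letter
drawn uniformly among a symbol $\star$ and the tiles that conflict with $t$ in
direction $\delta$.

The checker emits random letters. At the start, or just after a letter of
$\Theta\cup\{\star\}$, it may begin a test. It then signals the test, draws a
point $(i',j')$, signals $a^{i'}b^{j'}\#$ and shows $a^{i'}b^{j'}$. It finally
emits a tile picked by the scheduler and moves to the error state.

If $\theta$ is a periodic tiling, a finite-memory scheduler can answer
$\theta(x)$ to each point $x$ in both branches. It covers only words containing
a round $a^{i'}b^{j'}\theta(i',j')$. The generator never shows such a round, so
$\nu_\sigma=1$.

If there is no tiling, some square $[0,L]^2$ cannot be tiled. Let $\sigma$ be
any scheduler, and let $w$ be the observation before some round of the
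generator. For each point $x'$, choose a tile $\theta_w(x')$ that $\sigma$ may
pick in a test of $x'$ begun after $w$. For some $x$ in the square and some
$\delta\neq(0,0)$, the tile $\theta_w(x+\delta)$ conflicts with $\theta_w(x)$ in
direction $\delta$. Suppose that the generator draws $x$ and the scheduler
picks $t$. If $t\neq\theta_w(x)$, direction $(0,0)$ and last letter
$\theta_w(x)$ give a covered word. Otherwise, direction $\delta$ and last letter
$\theta_w(x+\delta)$ do. Given the past and $x$, the tile $t$ is independent of
the direction. So each round completes a covered word with conditional
probability bounded away from~$0$, and $\nu_\sigma=0$.

\medskip
2. It is undecidable whether a probabilistic finite automaton has value~$1$,
that is, accepts words with probability arbitrarily close to~$1$~\cite{GO}. We
combine the restart argument of~\cite{BGB} with the idea, found in~\cite{BHL},
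of using the attacker's knowledge to make the scheduler blind.

The generator simulates the automaton. At each step, the scheduler picks an
input letter, which is emitted, or the action $\#$. This action emits
$\mathit{yes}$ if the current state is accepting and $\mathit{no}$ otherwise,
and restarts the automaton. The checker has two components, one of which is
chosen at random at the outset. In the first, the scheduler picks one of the same
actions at each step, and a random letter of $\Gamma_0$ is emitted. The error
state is entered if the letter disagrees with the action, where $\mathit{yes}$
and $\mathit{no}$ agree with $\#$. The second component follows random
transitions of a nondeterministic B\"uchi automaton for the language $W$ of words
with finitely many $\mathit{yes}$ or infinitely many $\mathit{no}$, and emits
their labels. Its accepting runs are not secret. The secret is then recognized by
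a DCA.

If the value is $1$, choose words $u_i$, $i\ge1$, accepted with probability at
least $1-4^{-i}$, and play $u_1\#u_2\#\cdots$ in both branches. No prefix of an
observation of the generator is covered. By the Borel--Cantelli lemma, this
observation is almost surely outside $W$. So $\nu_\sigma=1$.

Suppose that the value is $1-c$ with $c>0$, and let $\sigma$ be any scheduler.
Resolve its random choices in the first component, always picking outcomes of
positive probability. This gives a deterministic scheduler $\tau$ that depends
only on the letters emitted. Any word that disagrees with $\tau$ has a covered
prefix. In the generator, a finite path that agrees with $\tau$ is at most as
likely under $\sigma$ as under $\tau$, and the same follows for measurable sets of
runs that agree with $\tau$. Under $\tau$, each $\#$ yields $\mathit{no}$ with
probability at least $c$, given the past letters. The observation is then almost
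surely in $W$, so $\nu_\sigma=0$.

For the last statement, replace $W$ by the larger language of words with finitely
many $\mathit{yes}$ or at least one $\mathit{no}$. It has a B\"uchi automaton in
which accepting states are never left, so the secret is recognized by a DBA. The
two cases now give $\nu_\sigma\ge2/3$ and $\nu_\sigma=0$.\qed
\end{proof}

\begin{remark}\label{rem:private}
Private memory beyond the current state is necessary. Take a generator with
initial state $q$ and a second state $q'$. In $q$, action $\alpha$ leads to $q'$
with priority~$1$, action $\beta$ loops with priority~$0$, and both show the
letter~$0$. In $q'$, each step has priority~$2$, shows a random bit, and
independently returns to $q$ with probability $1/2$. Let the checker put in
$\Cov(\sigma)$ the words with finitely many letters~$1$. Alternating $\alpha$ and
$\beta$ gives $\nu_\sigma=1$. Suppose instead that $\sigma$ depends only on the
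observation and the current state. Almost every run showing infinitely many
letters~$1$ plays $\alpha$ at infinitely many dates. The run that waits in $q'$
between these dates, with the same observation, is plausible and not secret. So
$\nu_\sigma=0$.
\end{remark}

\begin{remark}
A hypothesis on silent cycles, as in Theorem~\ref{th:buchi}, is also needed
in~\cite[Theorem~14]{BCS}, which concerns DBA secrets and the ignorant attacker.
Take as generator a POMDP that shows $a$ on each visit to a set $F$ and is silent
otherwise, and let the checker start in the error state. Then $\nu_\sigma=1$ if and
only if $F$ is almost surely visited finitely often, and the existence of such a
scheduler is undecidable~\cite{BGB}.
\end{remark}

\section{Conclusion}\label{sec:conc}

Under finite-memory schedulers, almost-sure disclosure and almost-sure opacity of
$\omega$-regular secrets remain decidable when the attacker knows the scheduler, as
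long as the scheduler sees what the attacker sees. For MDPs, this knowledge does not
even change the complexity class. Our proof relies on (R) being a Rabin condition.
It therefore does not cover symmetrical disclosure, where the attacker may learn
either $\varphi$ or its complement. We also leave open the defender's version of the
question, which asks for a known finite-memory scheduler with disclosure~$0$.

\begin{thebibliography}{99}

\bibitem{BGB}
C.~Baier, M.~Gr\"o{\ss}er, and N.~Bertrand.
Probabilistic $\omega$-automata.
\emph{J. ACM}, 59(1), 2012.

\bibitem{BCS}
B.~B\'erard, K.~Chatterjee, and N.~Sznajder.
Probabilistic opacity for Markov decision processes.
\emph{Inf. Process. Lett.}, 115(1):52--59, 2015.
Theorem numbers refer to arXiv:1407.4225.

\bibitem{BHL}
B.~B\'erard, S.~Haddad, and E.~Lefaucheux.
Probabilistic disclosure: maximisation vs.\ minimisation.
In \emph{FSTTCS 2017}, LIPIcs 93, pages 13:1--13:14.

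\bibitem{BKMS}
B.~B\'erard, O.~Kouchnarenko, J.~Mullins, and M.~Sassolas.
Probabilistic opacity in refinement-based modeling.
arXiv:1510.04316, 2015.

\bibitem{BMS}
B.~B\'erard, J.~Mullins, and M.~Sassolas.
Quantifying opacity.
In \emph{QEST 2010}, pages 263--272.

\bibitem{BRR}
R.~Berthon, M.~Randour, and J.-F. Raskin.
Threshold constraints with guarantees for parity objectives in Markov decision
processes. In \emph{ICALP 2017}.

\bibitem{BKMR}
J.~W. Bryans, M.~Koutny, L.~Mazar\'e, and P.~Y.~A. Ryan.
Opacity generalised to transition systems.
\emph{Int. J. Inf. Secur.}, 7(6):421--435, 2008.

\bibitem{CO}
A.~Casares and P.~Ohlmann.
Characterising memory in infinite games. In \emph{ICALP 2023}.

\bibitem{CKS}
A.~K. Chandra, D.~Kozen, and L.~J. Stockmeyer.
Alternation. \emph{J. ACM}, 28(1):114--133, 1981.

\bibitem{CCT}
K.~Chatterjee, M.~Chmel\'ik, and M.~Tracol.
What is decidable about partially observable Markov decision processes with
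$\omega$-regular objectives. In \emph{CSL 2013}, pages 165--180.

\bibitem{CD}
K.~Chatterjee and L.~Doyen.
Partial-observation stochastic games: how to win when belief fails.
\emph{ACM Trans. Comput. Log.}, 15(2), 2014.

\bibitem{CP}
K.~Chatterjee and N.~Piterman.
Combinations of qualitative winning for stochastic parity games.
In \emph{CONCUR 2019}.

\bibitem{GO}
H.~Gimbert and Y.~Oualhadj.
Probabilistic automata on finite words: decidable and undecidable problems.
In \emph{ICALP 2010}, LNCS 6199, pages 527--538.

\bibitem{GK}
Yu.~Gurevich and I.~Koryakov.
Remarks on Berger's paper on the domino problem.
\emph{Siberian Math. J.}, 13:319--321, 1972.

\bibitem{KMST}
S.~Kiefer, R.~Mayr, M.~Shirmohammadi, and P.~Totzke.
B\"uchi objectives in countable MDPs. In \emph{ICALP 2019}.

\bibitem{KK}
N.~Klarlund and D.~Kozen.
Rabin measures and their applications to fairness and automata theory.
In \emph{LICS 1991}.

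\bibitem{PR}
G.~L. Peterson and J.~H. Reif.
Multiple-person alternation. In \emph{FOCS 1979}, pages 348--363.

\bibitem{Pit}
N.~Piterman.
From nondeterministic B\"uchi and Streett automata to deterministic parity
automata. \emph{Log. Methods Comput. Sci.}, 3(3), 2007.

\end{thebibliography}

\end{document}
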